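# Spread of the Equilibria of the One-dimensional Kohonen Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

After self-organization, the one-dimensional Kohonen algorithm has a single equilibrium under a log-concavity assumption on the stimuli. We determine what remains of this for an arbitrary atomless distribution on $[0,1]$, with $n$ units and the neighborhood function $e^{-|k|/R}$. Two increasing equilibria assign any stimulus to units at most $C(1+n^2/R^2)$ apart. When $R\to\infty$ and $n/R\to\infty$, the largest discrepancy over all distributions is equivalent to $12R^2\log\cosh(n/12R^2)$. For other smooth, positive, exponentially decaying profiles, including the Gaussian one, we prove the corresponding lower bound when $R\to\infty$ and $R=O(\sqrt n)$. The examples are smooth positive densities depending on $n$ and $R$. The proofs rest on a forced Ermakov–Pinney equation and on pairs of sub- and supersolutions.

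## 1 Introduction

Kohonen's algorithm [9] dates from 1982. Its one-dimensional theory was developed by Cottrell and Fort [5] for uniform stimuli, then by Bouton and Pagès [4] and Fort and Pagès [8] for more general distributions and neighborhoods (see the survey [6]). Sadeghi [12] observed that the mean differential equation is cooperative on ordered states. Benaïm, Fort and Pagès [3] then proved, under log-concavity, that the increasing equilibrium is unique and that the ordered algorithm converges to it almost surely. The map that is learned therefore does not depend on the run.

Convergence under weaker assumptions was studied by Sadeghi [12] and, for general cooperative algorithms, by Benaïm [2]. These works do not say how different two limits can be. Erwin, Obermayer and Schulten [7] found that broad neighborhoods help to remove metastable states, but those states are disordered. We know of no earlier estimate, from above or below, of the largest possible distance between ordered equilibria in terms of the width of the neighborhood.

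This paper gives its exact asymptotic value for the exponential neighborhood of radius $R$, when $1\ll R\ll n$. Uniqueness survives for all atomless distributions, up to a shift of $o(n)$ units, exactly when $R\gg\sqrt n$. If $1\ll R\ll\sqrt n$, there is a smooth positive density for which one run sends a stimulus near the first unit and another sends it near the last, forever and with high probability when the steps are small.

The formula has a simple heuristic explanation. Let $f$ be the density and $\tau(a)$ the index of the unit located at $a$. In the continuum approximation of Ritter and Schulten [11], $f^2/\tau'^3$ is constant. But winners have integer indices. If the mass sits at one end of each cell, rounding makes $\log(f^2/\tau'^3)$ drift by $\pm1/v$ per unit, where $v$ is the variance of the neighborhood. This resembles pinning in the Frenkel–Kontorova model [1]. We show that a single distribution can produce both drifts at once. For the exponential neighborhood, we show that no distribution, however irregular, does asymptotically worse.

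Section 2 contains the definitions and statements. Section 3 derives a differential equation for the equilibria, which gives the upper bound in section 4. The examples are built in section 5, and section 6 transfers the results to the stochastic algorithm.

## 2 Definitions and results

### 2.1 The algorithm

Let $n\ge2$ and $F_n^+:=\{0<x_1<\dots<x_n<1\}$. The neighborhood function $\sigma:\mathbb Z\to[0,1]$ is even and nonincreasing on $\mathbb N$, with $\sigma(0)=1$. The stimuli $\omega^t$ are i.i.d. with an atomless distribution $\mu$ on $[0,1]$. For $x\in\overline F_n^+$, the winning unit, or *label*, of $\omega$ is
$$T_x(\omega):=1+\operatorname{card}\{k<n:\ (x_k+x_{k+1})/2<\omega\}.$$
The algorithm with steps $\varepsilon_t\in(0,1)$ and its mean function are
$$X_i^{t+1}=X_i^t-\varepsilon_{t+1}\,\sigma\big(i-T_{X^t}(\omega^{t+1})\big)(X_i^t-\omega^{t+1}),$$
$$h_i(x)=\int\sigma(i-T_x(\omega))(x_i-\omega)\,\mu(d\omega).\tag{1}$$
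The function $h$ is continuous, by dominated convergence. An *equilibrium* is a zero of $h$ in $\overline F_n^+$. Inequalities between vectors, strict or not, are meant in every coordinate. We shall use that
$$T_x(\omega)\le i\ \text{ if }\omega\le x_i,\qquad T_x(\omega)\ge i\ \text{ if }\omega>x_i,\qquad T_x\ge T_y\ \text{ if }x\le y.\tag{2}$$

### 2.2 Previous results and notation

Suppose that $\mu$ has a density $f>0$ on $(0,1)$ which is strictly log-concave, or log-concave with $f(0_+)+f(1_-)>0$. Suppose also that $\sigma(k_0+1)<\sigma(k_0)$ for some $k_0<(n-1)/2$. By [3], the equilibrium is then unique. It is the a.s. limit of $X^t$ whenever $X^0\in\overline F_n^+$ and
$$\sum\varepsilon_t=\infty,\qquad\sum\varepsilon_t^2<\infty.\tag{3}$$

The cooperativeness used in [3, 12] needs none of these assumptions. We use it in the following form.

**Lemma 1** *The map $\mathrm{Id}-h$ sends $\overline F_n^+$ into itself and preserves the order. There are equilibria $x^-\le x^+$ such that $h(x)\ge0$ implies $x^-\le x$, and $h(x)\le0$ implies $x\le x^+$.*

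**Proof :** The $i$-th coordinate of $x-h(x)$ is the mean of $\omega+(1-\sigma(i-T_x(\omega)))(x_i-\omega)\in[0,1]$. Let $i\le j$ and $x\le y$. We claim that
$$(1-\sigma(i-T_x(\omega)))(x_i-\omega)\le(1-\sigma(j-T_y(\omega)))(y_j-\omega).$$
This is clear if $x_i\le\omega\le y_j$. By (2), we have $0\le i-T_x\le j-T_y$ if $\omega<x_i$, and $i-T_x\le j-T_y\le0$ if $\omega>y_j$. The claim follows, and with it the first assertion.

By Tarski's theorem [13], an order-preserving self-map $\Psi$ of a complete lattice has least fixed point $\inf\{x:\Psi(x)\le x\}$ and greatest fixed point $\sup\{x:\Psi(x)\ge x\}$. Apply it to $\overline F_n^+$. $\diamond$

All equilibria lie between $x^-$ and $x^+$. We set
$$d(x,y):=\max_\omega|T_x(\omega)-T_y(\omega)|,\qquad D(n,\sigma):=\sup_{\mu\text{ atomless}}d(x^-,x^+).$$
By (2), any two states between $x^-$ and $x^+$ are at distance at most $D(n,\sigma)$.

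**Definition 1** *A trapping pair consists of $x,y\in F_n^+$ with $h(x)>0>h(y)$. Its width is $\max_\omega(T_x(\omega)-T_y(\omega))$.*

By Lemma 1 and (2), $d(x^-,x^+)$ is at least the width of any trapping pair.

### 2.3 The main results

Set
$$\Phi_v(n):=6v\log\cosh\frac n{6v}=\int_0^n\tanh\frac a{6v}\,da .$$
This is equivalent to $n^2/12v$ when $n/v\to0$, and to $n$ when $n/v\to\infty$.

**Theorem 1** *Let $\sigma(k)=e^{-|k|/R}$.*

*(a) There is an absolute constant $C$ such that $D(n,\sigma)\le C(1+n^2/R^2)$ for all $n$ and $R>0$.*

*(b) If $R\to\infty$ and $n/R\to\infty$, then*
$$D(n,\sigma)\sim\Phi_{2R^2}(n)=12R^2\log\cosh\frac n{12R^2}.$$
*This value is asymptotically attained by trapping pairs for positive $C^\infty$ densities depending on $n$ and $R$.*

In particular, as $n,R\to\infty$, we have $D=o(n)$ if and only if $R/\sqrt n\to\infty$, and $D$ is bounded if and only if $n/R$ is.

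Call a *profile* a nonincreasing $C^2$ function $s:[0,\infty)\to(0,1]$ such that $s(0)=1$ and $s,s',s''$ decay at least exponentially. We extend it evenly to $\mathbb R$.

**Theorem 2** *Fix a profile $s$. Let $\sigma(k)=s(k/R)$ and $v=R^2\int u^2s\big/\!\int s$. If $R\to\infty$ and $R=O(\sqrt n)$, there are positive $C^\infty$ densities, depending on $n$ and $R$, with trapping pairs of width at least $(1-o(1))\Phi_v(n)$.*

The exponential profile has $v=2R^2$. So in this range no profile does asymptotically better than the exponential one of the same variance.

**Theorem 3** *Let $\sigma$ and $\mu$ be as in section 2.1, and assume (3).*

*(a) If $X^0\in\overline F_n^+$, then a.s. all limit points of $X^t$ lie between $x^-$ and $x^+$. Hence the limit points of any two such runs are a.s. within distance $D(n,\sigma)$.*

*(b) Given a trapping pair of width $w$, there are two nonempty open subsets of $F_n^+$ and a constant $C$, independent of the steps, such that two runs started in these respective sets stay forever at distance at least $w$ with probability at least $1-C\sum\varepsilon_t^2$.*

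The proof of Theorem 1 has three steps:

1. We attach to each equilibrium a function $K$ that varies slowly, whatever $\mu$ is.
2. We show that the ratio of these functions for $x^-$ and $x^+$ controls the growth of $T_{x^-}-T_{x^+}$.
3. We build distributions for which both estimates are sharp.

## 3 A differential equation for the equilibria

In sections 3 and 4, $\sigma(k)=e^{-\lambda|k|}$, where $\lambda=1/R$ is below a small absolute constant.

Let $x$ be an equilibrium and $T=T_x$. Each $x_i$ is a mean of $\mu$ with positive weights, so it lies in the interior of the convex hull of $\operatorname{supp}\mu$. On this open interval set
$$U(a)=\int(a-\omega)_+e^{\lambda T(\omega)}\mu(d\omega),\qquad V(a)=\int(\omega-a)_+e^{-\lambda T(\omega)}\mu(d\omega),$$
$$\rho=\sqrt{UV},\qquad\varphi=\tfrac12\log(U/V),\qquad K=\tfrac12(U'V-UV').$$
The functions $U,V$ are positive and $C^1$, with $U'>0>V'$. By (2), $h_i(x)=e^{-\lambda i}U(x_i)-e^{\lambda i}V(x_i)$. Therefore
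$$\varphi(x_i)=\lambda i,$$
and $x\in F_n^+$. Moreover $x_1$ and $x_n$ are the means of $\mu$ with weights $e^{-\lambda T}$ and $e^{\lambda T}$. Since $T$ is nondecreasing and not a.s. constant,
$$x_1<\int\omega\,\mu(d\omega)<x_n.\tag{4}$$

From now on we use $\rho$ and $K$ only on $[x_1,x_n]$. We redefine $\varphi$ to be $\lambda$ to the left of this interval and $\lambda n$ to its right. The rounding error $r:=T-\varphi/\lambda$ then satisfies $|r|\le1$. Put
$$A(a)=\int_{\omega<a}e^{\varphi(\omega)-\varphi(a)}d\mu,\qquad B(a)=\int_{\omega>a}e^{\varphi(a)-\varphi(\omega)}d\mu,\qquad G=\frac{A-B}2 .$$
These functions, like $K$, are continuous and of bounded variation, so the usual chain rule applies to them.

**Lemma 2** *On $[x_1,x_n]$, with absolute constants:*

*(a) $\varphi'=K/\rho^2$, $\ |\rho'|\le K/\rho$, $\ \rho'=G+O(\lambda)K/\rho$, and $G=A-(1+O(\lambda))K/\rho$.*

*(b) $dA=d\mu-A\,d\varphi$ and $dG=d\mu-(1+O(\lambda))K^2\rho^{-3}da$.*

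*(c) $|\log K(b)-\log K(a)|\le\frac\lambda2(1+C\lambda)|\varphi(b)-\varphi(a)|+C\lambda$.*

Up to the error terms, this says that $\rho''+K^2\rho^{-3}=\mu$ with $K$ nearly constant. This is a forced equation of Ermakov–Pinney type, and $\rho=\sqrt{UV}$ is the classical substitution for such equations [10].

**Proof :** Differentiating $U=\rho e^\varphi$ and $V=\rho e^{-\varphi}$ gives $\varphi'=K/\rho^2$ and
$$K/\rho+\rho'=e^{-\varphi}U'=e^{O(\lambda)}A,\qquad K/\rho-\rho'=-e^\varphi V'=e^{O(\lambda)}B.$$
This proves (a). Claim (b) follows from the definition of $A$ and from $dB=-d\mu+B\,d\varphi$.

For (c), let $dm=\rho\,d\mu/K$. Since $dU'=e^{\lambda T}d\mu$ and $dV'=e^{-\lambda T}d\mu$,
$$d\log K=\sinh(\lambda r)\,dm.\tag{5}$$
The function $g=\rho G/K$ satisfies $|g|\le1+C\lambda$, and (a) gives $\rho'G/K\ge-C\lambda\varphi'$. Hence
$$dg=\frac{\rho'G}K\,da+\frac\rho K\,dG-g\,d\log K\ge(1-C\lambda)\,dm-(1+C\lambda)\,d\varphi,$$
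so that
$$m([a,b])\le(1+C\lambda)\big(\varphi(b)-\varphi(a)+2\big).\tag{6}$$
By (5), (6) and (a), both $\log K$ and $\log\rho$ vary by $O(\lambda)$ on $[x_i,x_{i+1}]$. So does $\log\varphi'$. At the midpoint, $\varphi/\lambda$ therefore equals $i+\frac12+O(\lambda)$. This improves the bound on $r$ to $|r|\le\frac12+C\lambda$, and (5), (6) now give (c). $\diamond$

## 4 The upper bound

Fix $\Lambda\ge1$ and assume $n\le\Lambda R^2$. The constants of this section depend only on $\Lambda$. Set
$$L=\lambda n,\qquad\zeta=\lambda(1+L)\le1+\Lambda .$$
Write $x=x^-$ and $y=x^+$. The functions of section 3 carry the index 1 for $x$ and the index 2 for $y$. By (4), the interval $I=[a_0,a_1]:=[y_1,x_n]$ has positive length. Put
$$\delta=\varphi_1-\varphi_2,\qquad S=\varphi_1+\varphi_2,\qquad j=\log(K_1/K_2),\qquad P=\rho_2-\rho_1 .$$
The *$S$-length* of an interval is the increment of $S$ over it. That of $I$ is at most $2L$. Since $\delta$ is nondecreasing before $a_0$ and nonincreasing after $a_1$,
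$$d(x,y)\le\lambda^{-1}\max_I\delta+2.\tag{7}$$

We shall use the reflection $\omega\mapsto1-\omega$, $i\mapsto n+1-i$. It exchanges the two extremal equilibria and the two ends of $I$. For each equilibrium it preserves $\rho$ and $K$ and changes the sign of $G$. Thus it preserves $\delta$ and changes the signs of $j$ and $P$.

### 4.1 A priori estimates

**Lemma 3** *We have $|j|\le C\zeta$ on $I$.*

**Proof :** Let $M(a)=\int(a-\omega)_+d\mu$. Then $\rho_1(x_1)=M(x_1)$ and $\rho_2(a_0)=M(a_0)$. On $[x_1,a_0]$ we have $A_1\le M'$, so Lemma 2(a) gives $M'-\rho_1'\ge\frac12\rho_1\varphi_1'$. Hence
$$P(a_0)\ge\frac12\int_{x_1}^{a_0}\rho_1\,d\varphi_1\ge0.\tag{8}$$
By reflection, $P(a_1)\le0$. The function $Q=A_2-A_1$ is $C^1$ on $I$, and $Q(a_0)\ge0$ because $A_2(a_0)=M'(a_0)$.

Write $\rho_k'=A_k-\widehat K_k/\rho_k$, where $\widehat K_k=(1+O(\lambda))K_k$. Suppose that $j>C_1\lambda$ throughout $I$, with $C_1$ so large that this forces $\widehat K_1>\widehat K_2$. Then
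$$P'>\frac{\widehat K_2}{\rho_1\rho_2}P+Q,\qquad Q'\ge\frac{A_1K_2(\rho_1+\rho_2)}{\rho_1^2\rho_2^2}P-\frac{K_2}{\rho_2^2}Q.$$
This linear system of inequalities is cooperative, so $P,Q\ge0$ on $I$. Then $P'>0$, which contradicts $P(a_1)\le0$.

Thus $\min_Ij\le C_1\lambda$ and, by reflection, $\max_Ij\ge-C_1\lambda$. The oscillation of $j$ is $O(\zeta)$ by Lemma 2(c). $\diamond$

Multiplying $\mu$ by a constant preserves the equilibria and Lemma 2. We choose the constant so that $K_2(a_0)=1$. Then $K_1,K_2=e^{O(\zeta)}$ on their domains.

**Proposition 1** *We have $\delta(a_0),\delta(a_1)\le C\zeta$, and $|\log(\rho_2/\rho_1)|\le C\zeta$ on $I$.*

**Proof :** Put $w=\log(\rho_2/\rho_1)$, $\rho_*=\min(\rho_1,\rho_2)$, $\Gamma=G_2-G_1$ and $E=P\Gamma$. Note that $S'$ is comparable to $\rho_*^{-2}$.

*Step 1 (inside $I$).* The measure $\mu$ cancels in $d\Gamma$, and Lemma 2 gives
$$P'=\Gamma+O(\lambda)/\rho_*,\qquad\Gamma'=e^{O(\zeta)}\rho_1^{-3}-e^{O(\zeta)}\rho_2^{-3}.$$
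Consequently
$$E'\ge\tfrac12\Gamma^2+\rho_*^{-2}\Big[(e^{|w|}-1)\big(e^{-C\zeta}-e^{C\zeta-3|w|}\big)-C\lambda^2\Big].$$
For $C_2$ large enough, this yields
$$E'\ge c\,w^2S'\quad\text{where }|w|\ge C_2\zeta.\tag{9}$$
Elsewhere $E'\ge\frac12\Gamma^2-C\zeta^2\rho_*^{-2}$ and $|P|\le C\zeta\rho_*$. So there is $C_3$ such that $E'>0$ wherever $|E|\ge C_3\zeta^2$.

*Step 2 (the ends).* Let $\Delta=\delta(a_0)\ge0$. By Lemma 2(a),
$$G_1(x_1)=M'(x_1)-\frac{e^{O(\zeta)}}{M(x_1)},\qquad G_2(a_0)=M'(a_0)-\frac{e^{O(\zeta)}}{M(a_0)}.$$
Integrating $dG_1$ over $[x_1,a_0]$ and using $M(x_1)\le M(a_0)$, we get
$$\Gamma(a_0)\ge c\int_{x_1}^{a_0}\frac{d\varphi_1}{\rho_1}-\frac{C\zeta}{M(a_0)}.$$
Also $U_1\ge e^\lambda M$, so $\rho_1(a_0)\ge e^{-\Delta}M(a_0)$. Thus $0\le w(a_0)\le\Delta$ and $P(a_0)\le\Delta M(a_0)$. With (8) and the Cauchy–Schwarz inequality, we obtain
$$E(a_0)\ge c\Delta^2-C\zeta\Delta\ge-C\zeta^2.\tag{10}$$
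By reflection, $E(a_1)\le C\zeta^2$. Step 1 now forces $|E|\le C\zeta^2$ on all of $I$. Then (10) gives $\Delta\le C\zeta$, and reflection gives $\delta(a_1)\le C\zeta$.

*Step 3 (the bound on $w$).* Enlarge $C_2$ so that $|w(a_0)|\le C_2\zeta$. Consider a component of $\{|w|>C_2\zeta\}$, on which $w>0$, say. There $|\Gamma|=|E|/|P|\le C\zeta/\rho_*$, and
$$|w'|=\Big|\frac{P'}{\rho_2}+\rho_1'\Big(\frac1{\rho_2}-\frac1{\rho_1}\Big)\Big|\le C|w|S'.$$
The case $w<0$ is the same with the indices exchanged. By (9), $(w^2)'\le CE'$. Integrating from the left end of the component gives $w^2\le C\zeta^2$. $\diamond$

**Proof of Theorem 1(a) :** If $R$ is below an absolute constant, or if $n>R^2$, the bound $D\le n$ suffices. Otherwise take $\Lambda=1$. Lemma 3 and Proposition 1 give $\varphi_1'/\varphi_2'=e^{O(\zeta)}$, so $|\delta'|\le C\zeta S'$ on $I$. Hence $\delta\le C\zeta(1+L)$, and (7) concludes. $\diamond$

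### 4.2 The sharp estimate

Assume now $L\ge1$. For a slowly varying density, $K^2/\rho^3$ is close to the density, so $\varphi_1'/\varphi_2'\approx e^{-j/3}$. The next proposition shows that, on average, no measure makes this ratio react more strongly to $j$. Its proof is a Caccioppoli-type estimate, suggested by the standard monotonicity of a proximal map in its parameter.

**Proposition 2** *For $a<a'$ in $I$,*
$$-\int_a^{a'}\tanh\frac{j_+}6\,dS-C\zeta L^{3/4}\le\delta(a')-\delta(a)\le\int_a^{a'}\tanh\frac{j_-}6\,dS+C\zeta L^{3/4}.$$

**Proof :** By reflection it suffices to prove the second inequality. Let $J\subset I$ be an interval of $S$-length at most $\sqrt L$, and fix $b\in J$. Set
$$k=j_-(b)+\zeta L^{-1/4},\qquad\theta=e^{(k+j(b))/2}\ge1,\qquad\gamma=e^{-2k/3},$$
$$Y=\rho_2-\rho_1/\theta,\qquad Z=G_2-G_1/\theta,\qquad u=\gamma\theta\rho_2/\rho_1 .$$
Then $Y=\rho_2(1-\gamma/u)$. By Proposition 1, $|Y|\le C\zeta\rho_2$ and $|u^2-1|\le C\zeta$, and $S'$ is comparable to $\rho_2^{-2}$.

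On $J$, each $K_i$ equals $(1+O(\lambda\sqrt L))K_i(b)$. The coefficient of $d\mu$ in $dZ$ is $1-1/\theta\ge0$. Lemma 2 therefore gives
$$Y'=Z+O(\lambda)/\rho_2,\qquad dZ\ge\big[K_2(b)^2(u^3-1)-C\lambda\sqrt L\big]\rho_2^{-3}\,da.\tag{11}$$

Let $\chi$ be the minimum of 1 and the $S$-distance to the ends of $J$. Integrate by parts and complete the square in $\chi Z$:
$$\int_J\chi^2Y_+\,dZ=-\int_{J\cap\{Y>0\}}(\chi^2Y'+2\chi\chi'Y)Z\,da\le C\int_J\big(\chi'^2Y^2+\lambda^2\rho_2^{-2}\big)da\le C\zeta^2 .$$
The error term of $dZ$ in (11) contributes at most $C\zeta\lambda L\le C\zeta^2$ to the left side. Hence
$$\int_J\chi^2(1-\gamma/u)_+(u^3-1)\rho_2^{-2}\,da\le C\zeta^2.\tag{12}$$

For every $u>0$,
$$(1-\gamma/u)_+(u^3-1)\ge\tfrac32(1-\gamma)(u^2-1).$$
Indeed, the right side is negative if $u\le\gamma$. Otherwise the difference of the two sides is $\gamma(1-1/u)(u^3-1)+\frac12(1-\gamma)(u-1)^2(2u+1)\ge0$.

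Now $1-\gamma\ge c\zeta L^{-1/4}$, and removing $\chi$ costs $O(\zeta)$. So (12) implies
$$\int_J(u^2-1)\rho_2^{-2}\,da\le C\zeta L^{1/4}.$$
By the definitions of $u$, $\theta$ and $\gamma$,
$$K_2(b)(u^2-1)\rho_2^{-2}=e^{-k/3}\varphi_1'-\varphi_2'+O(\lambda\sqrt L)S'.$$
Also $\delta'-\tanh(k/6)S'=(1+\tanh(k/6))(e^{-k/3}\varphi_1'-\varphi_2')$. Consequently
$$\int_Jd\delta\le\tanh(k/6)\int_JdS+C\zeta L^{1/4}.$$
On $J$ we have $k\le j_-+C\zeta L^{-1/4}$, by Lemma 2(c). It remains to divide $[a,a']$ into $O(\sqrt L)$ such intervals and to sum. $\diamond$

**Proof of the upper bound in Theorem 1(b) :** Take $a\in I$. If $j(a)\ge0$, move left until a zero of $j$ or $a_0$ is reached. If $j(a)<0$, move right until a zero of $j$ or $a_1$ is reached. By Proposition 2, $\delta$ decreases by at most $C\zeta L^{3/4}$ in either case. The ends are covered by Proposition 1, so it suffices to bound $\delta(b)$ when $j(b)=0$.

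Lemma 2(c) then gives $|j|\le\frac\lambda2|S-S(b)|+C\lambda$, because $\lambda L\le\Lambda$. One end of $I$ is within $S$-distance $L$ of $b$. Applying Proposition 2 between $b$ and this end,
$$\delta(b)\le\int_0^L\tanh\frac{\lambda z}{12}\,dz+C\zeta L^{3/4}.$$
By (7),
$$D(n,\sigma)\le\Phi_{2R^2}(n)+C(n/R)^{7/4}\qquad(R\le n\le\Lambda R^2).$$
In this range $\Phi_{2R^2}(n)\ge c(n/R)^2$, so the error is negligible as $n/R\to\infty$. If instead $n/R^2\to\infty$, use $D\le n\sim\Phi_{2R^2}(n)$. The general case follows by passing to subsequences. $\diamond$

## 5 Distributions with distant equilibria

### 5.1 Preliminaries

Formula (1) makes sense for finitely supported positive measures on $\mathbb R$, and it is enough to work with those.

**Lemma 4** *Let $x,y\in\mathbb R^n$ be strictly increasing, with $h(x)>0>h(y)$ for such a measure. Then some positive $C^\infty$ density on $[0,1]$ has a trapping pair of width $\max(T_x-T_y)$.*

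**Proof :** Send the atoms and the weights into $(0,1)$ by an increasing affine map. The integrands in (1) are bounded and left-continuous. So the strict inequalities persist if each atom is replaced by a narrow smooth bump just to its left and a small constant density is added. Finally normalize the mass. $\diamond$

Both constructions start with units indexed by $\mathbb Z$, with labels again defined by the midpoints, and are truncated at the end. We use the trapezoidal estimate: if the nodes $u_k$ run from $-\infty$ to $+\infty$ with gaps at most $\gamma$, then
$$\Big|\sum_k\frac{u_{k+1}-u_{k-1}}2\,g(u_k)-\int g\Big|\le\gamma^2\,\mathrm{TV}(g'),\tag{13}$$
where TV denotes total variation.

We place mass where $T_x$ is rounded up and $T_y$ is rounded down, each by almost $\frac12$. Near the maximum of $T_x-T_y$ such points are too sparse, and we rely instead on the next lemma. Braces denote the fractional part.

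**Lemma 5** *For every $\ell>0$ there is $b>0$ such that the following holds for small $\kappa>0$. Let $W$ be $C^2$ on an interval containing $0$, with $W(0)\in\mathbb Z+\frac12$, $W'(0)=0$ and $\kappa/2\le-W''\le2\kappa$. Then $\int_J(1-\{W\})\ge b\sqrt\kappa$ for every subinterval $J$ of length $\ell$.*

**Proof :** If $|u|\le1/(2\sqrt\kappa)$ on $J$, the integrand is at least $\frac12$. Otherwise $|u|\ge1/(4\sqrt\kappa)\ge\ell$ on $J$. Then $|W'|\ge\sqrt\kappa/8$ on $J$, and $|W'|$ varies there by a factor at most 8. The mean of $1-\{\cdot\}$ over an interval of length $l$ is at least $\min(l,1)/4$. Apply this to $W(J)$. $\diamond$

Below, the constants $C,c$ and the error terms may depend on the fixed parameters, but not on $n$, $R$ or the unit considered. The constant $b>0$ depends only on the profile.

### 5.2 Proof of Theorem 2

*Step 1 (two smooth states).* Fix a large $q_\infty$, then a small $\kappa>0$, then $q_0\in[\kappa^2,2\kappa^2]$, with $e^{-2q_\infty}$ and $e^{-2q_0}$ irrational. Let $\eta=q_0/10$.

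Only finitely many $q\in[q_0,q_\infty]$ make $e^{-2q}$ a rational with denominator at most $4/\eta$. Let $\mathcal B\subset(q_0,q_\infty)$ be a finite union of closed intervals, of total length at most $q_0^2$, containing them in its interior. Choose an odd nondecreasing $C^\infty$ function $q(z)$, equal to $q_\infty$ for large $z$, such that

- $q'=\kappa$ where $|q|\le q_0$ (the *central zone*),
- $q'\le q_0/20$ where $|q|\in\mathcal B$ (the *resonant zones*),
- $q'\le\frac16-\eta$ elsewhere (the *good zones*).

The central and resonant zones need only have total length $O(\kappa)$. So we can make
$$\sup_z|\tanh q(z)-\tanh(z/6)|\tag{14}$$
as small as we wish, by taking $q_\infty$ large and then $\kappa$ small.

Put $\theta_1=(1-\tanh q)/2$ and $\theta_2=(1+\tanh q)/2$, so that $\theta_2/\theta_1=e^{2q}$. Define
$$W(a)=\tfrac12+2\eta-\int_0^a\tanh q(a'/v)\,da',\qquad\tau_1=\frac{a+W}2,\qquad\tau_2=\frac{a-W}2 .$$
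Thus $\tau_k'(a)=\theta_k(a/v)$. A point $a$ is said to lie in a zone when $a/v$ does.

Let $x_i=\tau_1^{-1}(i)$ and $y_i=\tau_2^{-1}(i)$ for $i\in\mathbb Z$. At the midpoints of $x$, the function $\tau_1$ is within $O(1/v)$ of a half-integer, and likewise for $y$ and $\tau_2$. So the rounding errors
$$r_1=T_x-\tau_1,\qquad r_2=\tau_2-T_y$$
have absolute value at most $\frac12+o(1)$.

*Step 2 (the atoms).* To the left of the central zone, take as candidates the points where $\tau_1\in\mathbb Z+\frac12+\eta$. There $r_1=\frac12-\eta$. In the central zone and to its right, take the points where $\tau_2\in\mathbb Z+\frac12-\eta$. There $r_2=\frac12-\eta$.

In good zones, keep only the candidates whose other rounding error lies in $[\frac12-2\eta,\frac12-\eta]$. In the other zones keep them all. Call the retained points $\omega_k$, in increasing order.

The gaps $\omega_{k+1}-\omega_k$ are bounded independently of $R$. Indeed, in a good zone the other function $\tau$ advances by $e^{-2|q|}+O(1/v)$ from one candidate to the next. By the choice of $\mathcal B$, finitely many multiples of $e^{-2|q|}$ cut $\mathbb R/\mathbb Z$ into arcs shorter than $\eta/4$. By compactness, the number of multiples needed is uniformly bounded.

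Give $\omega_k$ the mass $m_k=F(\omega_k/v)(\omega_{k+1}-\omega_{k-1})/2$. The function $F$, chosen in Step 4, is smooth, positive, and constant near $+\infty$ and near $-\infty$.

*Step 3 (expansion of $h$).* Fix $i$, and put $z=x_i/v$ and $d_k=\tau_1(\omega_k)-i$. Expanding $s((d_k+r_1)/R)$ in $r_1$ gives
$$h_i(x)=\sum_km_k\,s(d_k/R)(x_i-\omega_k)+\sum_kw_k\,r_1(\omega_k)+O(1),$$
where $w_k=m_k|s'(d_k/R)|\,|\omega_k-x_i|/R$. A corner of $s$ at 0 affects only the terms with $|d_k|\le1$, whose total is $O(1)$. Since $\int|us'|=\int s$,
$$\sum_kw_k=(1+o(1))\,\Omega_1,\qquad\Omega_1:=R\,F(z)\theta_1(z)^{-2}\int s .$$

Let $\psi=\tau_1^{-1}$ and $\nu=F(\psi/v)\psi'$. Apply (13) to $g(a)=F(a/v)s((\tau_1(a)-i)/R)(x_i-a)$, for which $\mathrm{TV}(g')=O(1)$. Up to $O(1)$, the first sum in $h_i(x)$ is
$$-\int s(u/R)\big(\psi(i+u)-\psi(i)\big)\nu(i+u)\,du=-\big(\psi'\nu'+\tfrac12\psi''\nu\big)(i)\;vR\int s+O(1).$$
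Here the term linear in $u$ vanishes by symmetry, and the Taylor remainder contributes $O(R^4/v^2)=O(1)$.

Set $J_k=F^2\theta_k^{-3}$, and let $\bar r_1$ be the mean of the $r_1(\omega_k)$ with weights $w_k$. The computation for $y$ is identical, with $z=y_i/v$. Uniformly in $i$, we obtain
$$\frac{h_i(x)}{\Omega_1}=\bar r_1-\frac{(\log J_1)'}{2\theta_1}(z)+o(1),\qquad-\frac{h_i(y)}{\Omega_2}=\bar r_2+\frac{(\log J_2)'}{2\theta_2}(z)+o(1).\tag{15}$$

*Step 4 (choice of $F$).* Define $\alpha_1(z)=\alpha_2(z)=\frac12-2\eta$, with three exceptions:

- $\alpha_2=-\frac12$ in resonant zones with $z<0$,
- $\alpha_1=-\frac12$ in resonant zones with $z>0$,
- $\alpha_1=-\frac12+b\sqrt\kappa$ in the central zone.

These functions are lower semicontinuous. We claim that $\liminf\bar r_k\ge\alpha_k(z)$ along any sequence of units whose rescaled positions tend to $z\in[-\infty,\infty]$.

The weights are concentrated at distance $O(R)=o(v)$ from the unit. So only the bound on $\bar r_1$ in the closed central zone needs proof. At central atoms, $T_x\ge\lfloor\tau_1+\frac12-\eta\rfloor$, that is,
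$$r_1\ge-\tfrac12-\eta+\big(1-\{W-2\eta\}\big).$$
Since $s'<0$ on some interval, the unit has on each side an interval of length $\ell R$ on which $w_k/\Omega_1\ge b'/R$. Here $\ell,b'>0$ depend only on $s$, and the intervals lie at distance $O(R)$ from the unit. One of the two lies in a single zone, central or good.

If that zone is central, apply Lemma 5 to $u\mapsto W(Ru)-2\eta$, with $\kappa R^2/v$ in place of $\kappa$. Since $W$ changes by $O(q_0)$ between consecutive atoms, passing from the integral to the sum costs $O(q_0)+o(1)$, with a constant depending only on $s$. If the zone is good, the interval carries a proportion of the weight bounded below in terms of $s$, and $r_1\ge\frac12-2\eta$ on it. As $q_0,\eta\le2\kappa^2$, the claim follows for a suitable $b$.

Next, we have everywhere
$$\alpha_1\theta_1+\alpha_2\theta_2>3q'.$$
Indeed, the left side equals $\frac12-2\eta$ in good zones. It is at least $\frac12\tanh q_0-2\eta$ in resonant zones, and at least $b\sqrt\kappa/3-q_0$ in the central zone.

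By semicontinuity and a partition of unity, there is therefore a smooth compactly supported function $N$ with
$$-2\alpha_2\theta_2<N<2\alpha_1\theta_1-6q'.$$
Define $F$ by $(\log J_2)'=N$. Then $(\log J_1)'=N+6q'$. By (15) and the compactness of $[-\infty,\infty]$, for large $R$ and all $i\in\mathbb Z$,
$$h_i(x)\ge cR,\qquad h_i(y)\le-cR .$$

*Step 5 (truncation).* Let $H=n+n^{3/4}$. Since $W$ is even, each $\tau_k$ increases by $H$ over $[-H,H]$. Add integers to $\tau_1$ and $\tau_2$, which only renumbers the units, so that $\tau_1(H)\in(n-1,n]$ and $\tau_2(-H)\in[1,2)$. Keep the units $1,\dots,n$ and the atoms in $[-H,H]$.

Consider the effect on $h_i(x)$. No retained atom had a label above $n$.

- Labels below 1 become 1, which increases $h_i(x)$.
- Atoms to the left of $-H$ had $\tau_1\le-n^{3/4}$. Deleting them costs $O(R^2e^{-cn^{3/4}/R})=o(1)$.
- Deleting the atoms to the right of $H$ increases $h_i(x)$ if $x_i\le H$. If $x_i>H$, all remaining terms are positive.

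So $h(x)>0$, and symmetrically $h(y)<0$. Finally,
$$T_x(0)-T_y(0)=n-\int_0^H\big(1-\tanh q(a/v)\big)da+O(1)\ge\int_0^n\tanh q(a/v)\,da-o(n).$$
Since $R=O(\sqrt n)$, the ratio $\Phi_v(n)/n$ is bounded below. As (14) is arbitrarily small, Lemma 4 concludes. $\diamond$

### 5.3 Wide exponential neighborhoods

By Theorem 2 and passage to subsequences, the lower bound in Theorem 1(b) remains to be proved only when
$$L=\lambda n\to\infty,\qquad\lambda L=n/R^2\to0 .$$
Favorable points are now far apart, and (13) alone is too crude. We cancel its error by an exact choice of the positions of the atoms.

*Step 1 (the sites).* Fix a small $\kappa>0$, then a much smaller $\eta>0$. Choose a smooth even concave function $p$, affine on each side of $[-1,1]$, such that
$$p''=-\kappa\ \text{ on }[-2\eta,2\eta],\qquad3p''\ge-1+3\eta,\qquad p(\tfrac12)<0,\qquad p(0)\ge\tfrac1{24}-\eta .$$
Let $W_1(u)=L^2p(u/L-\frac12)+w_0$, where $w_0\in[0,1)$ makes $W_1(L/2)-\eta\in\mathbb Z+\frac12$. Set $W=\max(W_1,\eta-1)$. Its Lipschitz constant is $O(L)=o(1/\lambda)$.

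To each integer $i$ attach the integer $\delta=\lfloor W(\lambda i)+1-\eta\rfloor$ and a site $u$, equal to $\lambda i$ if $\delta$ is even and to $\lambda(i+\frac12)$ otherwise. Then $u/\lambda\pm\delta/2$ are integers, and
$$r:=\delta-W(u)=1-\eta-\{W(\lambda i)-\eta\}+o(1).$$
Keep all the sites in the central zone $|\lambda i/L-\frac12|\le\eta$. Outside it, keep those with $\{W(\lambda i)-\eta\}\le\eta$. Denote the retained data by $u_k,\delta_k,r_k$.

Where $W=\eta-1$, every site is kept. Elsewhere outside the central zone, $|W'|\ge\kappa\eta L$, while $W$ changes by $o(1)$ from one site to the next. So the gaps between the $u_k$ are $O(1/L)$.

*Step 2 (the atoms).* Put
$$m_k=\frac{u_{k+1}-u_{k-1}}2,\qquad Z(u)=\sum_km_ke^{-|u-u_k|},\qquad\psi(u)=\int_0^u\frac4{Z^2},$$
and place the mass $m_k$ at $\omega_k=\psi(u_k)$. By (13), $\psi'=1+O(L^{-2})$. In the sense of distributions, $(\psi Z)''=\psi Z''$, and $Z-Z''$ is the sum of the point masses $2m_k$ at $u_k$.

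It follows that $g=\psi Z-\sum m_k\omega_ke^{-|\cdot-u_k|}$ solves $g''=g$. It grows at most linearly, so it vanishes:
$$\sum_km_k\big(\psi(u)-\omega_k\big)e^{-|u-u_k|}=0\qquad\text{for all }u.\tag{16}$$

Let $x_i=\psi(u)$, where $u$ solves $u/\lambda+W(u)/2=i$. Define $y_i$ likewise from $u/\lambda-W(u)/2=i$. The midpoints correspond to values of these expressions within $o(1)$ of half-integers. Since $r_k\le1-\eta+o(1)$,
$$T_x(\omega_k)\ge u_k/\lambda+\delta_k/2,\qquad T_y(\omega_k)\le u_k/\lambda-\delta_k/2.\tag{17}$$

*Step 3 (the sign of $h$).* Fix $x_i=\psi(u)$ and put $d_k=u_k-u$. Let $\widetilde W\le W$ be one of the two functions $W_1$ and $\eta-1$ that agrees with $W$ at $u$. By (17),
$$\lambda\big(T_x(\omega_k)-i\big)\ge(1+\beta)d_k+\lambda\xi_k,$$
where
$$\beta=\tfrac\lambda2\widetilde W'(u)=O(\lambda L),\qquad\xi_k=\tfrac12\big(\widetilde W(u_k)-\widetilde W(u)-\widetilde W'(u)d_k+r_k\big).$$
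We have $|\xi_k|\le C(1+d_k^2)$ and $\lambda|\xi_k|\le o(1)(1+|d_k|)$.

By (2), the $k$-th term of $h_i(x)$ is $m_k(\psi(u)-\omega_k)\exp(-\operatorname{sgn}(d_k)\lambda(T_x(\omega_k)-i))$. This expression is nondecreasing in $T_x(\omega_k)$. Inserting the lower bound and expanding in $\lambda\xi_k$,
$$h_i(x)\ge\sum_km_k\big(\psi(u)-\omega_k\big)e^{-(1+\beta)|d_k|}+\lambda\sum_km_k|d_k|e^{-|d_k|}\xi_k+o(\lambda).$$

Subtract (16) from the first sum, and use $\omega_k-\psi(u)=d_k(1+O(L^{-2}))$. The function $d\mapsto d(e^{-(1+\beta)|d|}-e^{-|d|})$ is odd, and its derivative has variation $O(|\beta|)$. By (13), the first sum is therefore $O(|\beta|L^{-2})=o(\lambda)$.

In the second sum, $\xi_k=\frac14\widetilde W''(u)d_k^2+\frac12r_k+O(|d_k|^3/L)$. The integrals of $|d|e^{-|d|}$ and $|d|^3e^{-|d|}$ are 2 and 12. Thus, uniformly in $i$,
$$h_i(x)\ge\lambda\big(3\widetilde W''(u)+\bar r+o(1)\big),\tag{18}$$
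where $\bar r$ is the mean of the $r_k$ with weights $m_k|d_k|e^{-|d_k|}$.

If $|u/L-\frac12|\ge2\eta$, then $\bar r\ge1-2\eta-o(1)$, so the right side of (18) is positive.

Otherwise $\widetilde W''(u)=-\kappa$. All the $r_k$ are at least $-\eta-o(1)$, and one of the intervals $u\pm[1,2]$ lies entirely inside or entirely outside the central zone. If it lies inside, apply Lemma 5 to $W(L/2+\cdot)-\eta$. The error in the Riemann sum is $O(\lambda L)$. If it lies outside, then $r_k\ge1-2\eta-o(1)$ on it. In both cases $\bar r\ge b\sqrt\kappa-\eta-o(1)\ge4\kappa$, and the right side of (18) is again positive.

So $h_i(x)>0$ for all $i$. The same computation, using the second inequality of (17), gives $h_i(y)<0$.

*Step 4 (truncation).* Outside an interval $[cL,(1-c)L]$ we have $W=\eta-1$, and both labels of $\omega_k$ equal $u_k/\lambda$. Multiply the mass of each atom with label $l<1$ by $e^{\lambda(l-1)}$, and merge these atoms at their barycenter. Treat the labels $l>n$ in the same way, with the factor $e^{\lambda(n-l)}$. Keep only the units $1,\dots,n$.

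Since $\sigma$ is exponential, $h_i(x)$ and $h_i(y)$ are unchanged for $1\le i\le n$. By (17) at a site nearest to $L/2$, the width is at least $(\frac1{24}-\eta)L^2-O(1)$. Here $\Phi_{2R^2}(n)\sim L^2/24$ and $\eta$ is arbitrarily small. With Lemma 4, this completes the proof of Theorem 1. $\diamond$

## 6 A.s. behavior of the algorithm

Write $X^{t+1}=X^t-\varepsilon_{t+1}h(X^t)+M^{t+1}-M^t$, with $M^0=0$. Each coordinate of $M$ is a martingale of variance at most $\sum\varepsilon_t^2$, so it converges a.s. Lemma 1 gives
$$h_i(z')\ge h_i(z)-(z_i-z_i')\qquad\text{whenever }z'\le z.\tag{19}$$

**Proof of Theorem 3 :** (a) Consider a path on which $M$ converges, and let $z=\limsup X^t\in\overline F_n^+$, coordinatewise. Suppose $h_i(z)>0$ for some $i$. Apply (19) at the point with coordinates $\min(z_k+\eta,1)$, for a small $\eta>0$. By continuity of $h$, there is $c>0$ such that, for large $t$,
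$$X_i^t\ge z_i-\eta\ \Longrightarrow\ h_i(X^t)\ge c.$$
Since $\sum\varepsilon_t=\infty$, the sequence $X_i^t$ returns below $z_i-\eta$ infinitely often. The height of an excursion above this level is at most one step plus an increment of $M_i$, so it tends to 0. This contradicts the definition of $z_i$.

Hence $h(z)\le0$, and $z\le x^+$ by Lemma 1. The lower limit is treated symmetrically.

(b) Let $(x,y)$ be the trapping pair and $\eta=\min_ih_i(x)$. Note that $0<\eta\le x_1$. Start from $X^0\in F_n^+$ with $X_i^0<x_i-\eta/2$ for all $i$. We may assume that every $\varepsilon_t\le\eta/4$, since otherwise the stated bound is trivial for large $C$. By Doob's inequality,
$$\mathbb P\Big(\sup_{t,i}|M_i^t|\le\eta/8\Big)\ge1-64\,n\,\eta^{-2}\sum\varepsilon_t^2 .$$

As long as $X^t\le x$, (19) shows that a coordinate lying above $x_i-\eta/2$ has nonpositive drift. On the event above, its excursions over this level have height at most $\eta/4+\eta/4$. By induction, $X^t\le x$ for all $t$.

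Symmetrically, a run started suitably above $y$ stays above $y$ with probability at least $1-C\sum\varepsilon_t^2$. When both events occur, (2) shows that the two runs remain at distance at least $w$. $\diamond$

## 7 Conclusion

For exponential neighborhoods with $1\ll R\ll n$, dropping log-concavity from the uniqueness theorem of [3] costs a shift of asymptotically $12R^2\log\cosh(n/12R^2)$ units in the worst case. In this range, the learned map is reproducible up to $o(n)$ units for every atomless distribution exactly when $R\gg\sqrt n$.

For other profiles, including the Gaussian one, we have proved only the lower bound, and only for $1\ll R=O(\sqrt n)$. Our upper bound uses the factorization of $e^{-|i-j|/R}$ on each side of the diagonal. Whether $\Phi_v(n)$ is also the exact value for Gaussian neighborhoods is left open.
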